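# THE WORST-CASE CONVERGENCE RADIUS OF NEWTON-HSS METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton-HSS method solves a nonlinear system with positive definite Jacobian matrix by applying a few Hermitian and skew-Hermitian splitting (HSS) steps to each Newton equation. The local convergence theorem of Bai and Guo requires sufficiently many inner steps, and its radius deteriorates with the condition number of the Jacobian matrix. We remove both restrictions. Under a centered Lipschitz or Hölder condition on an explicit ball, we obtain a convergence radius that is valid for every shift and for arbitrary numbers of inner steps. Apart from the continuity constants and exponent, it depends only on the shift and on the extreme eigenvalues of the Hermitian part at the solution. For real systems, with unrestricted dimension and unrestricted skew-symmetric part at the solution, we show that this radius is optimal for all values of these parameters, up to a factor depending only on the Hölder exponent. The examples use one inner step per Newton step.

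*Mathematics subject classification:* 65H10, 65F10.

*Key words:* Systems of nonlinear equations, HSS iteration method, Newton method, Local convergence, Convergence radius.

## 1. Introduction

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, let $F:\mathbb D\subset\mathbb K^n\to\mathbb K^n$ be differentiable, and consider the system

$$F(x)=0. \tag{1.1}$$

Denote the Hermitian and the skew-Hermitian parts of $F'(x)$ by $H(x)$ and $S(x)$. Throughout, $x_\star$ is a solution of (1.1), $S_\star:=S(x_\star)$, and $H_\star:=H(x_\star)$ is positive definite, with smallest eigenvalue $\mu$ and largest eigenvalue $M$.

For linear systems of this kind, the HSS iteration of Bai, Golub and Ng [2] converges for every shift $\alpha>0$. In the norm $\|x\|:=\|(\alpha I+S_\star)x\|_2$ it contracts the error by the factor

$$\sigma=\max_{\mu\le\lambda\le M}\frac{|\alpha-\lambda|}{\alpha+\lambda}.$$

Bai and Guo [3] applied $l_k$ HSS steps to the $k$-th Newton equation and proved two local convergence theorems for the resulting Newton-HSS method. The first, derived from [11], admits all $l_k\ge1$ but gives no radius. The second [3, Theorem 3.2] assumes

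$$\|H(x)-H_\star\|\le L_h\|x-x_\star\|,\qquad \|S(x)-S_\star\|\le L_s\|x-x_\star\|, \tag{1.2}$$

together with $\max\{\|H_\star\|,\|S_\star\|\}\le\beta$ and $\|F'(x_\star)^{-1}\|\le\gamma$. With $L=L_h+L_s$, its radius $r_o$ and its hypothesis on the inner steps satisfy

$$r_o\le\frac{\alpha(1-\sigma)}{2\gamma(\alpha+\beta)L},\qquad \liminf_{k\to\infty}l_k>\frac{\ln(2\beta\gamma)}{|\ln\sigma|}; \tag{1.3}$$

see Section 5.1. Here $2\beta\gamma$ is at least the condition number of $F'(x_\star)$.

Guo and Duff [6] developed a semilocal theory and a globalization by backtracking. Their semilocal criterion was corrected by Argyros, George and Magreñán [1]. Modified and multi-step versions of the method were analyzed under Lipschitz conditions in [8, 13] and under Hölder conditions in [4, 9]. For general inexact Newton methods, Ferreira and Gonçalves [5] obtained radii that reduce to the optimal Newton radius [12] when the inner residuals vanish. To our knowledge, the quantitative results in this literature all prescribe an inner accuracy or a minimal number of inner steps, and the true order of the Newton-HSS radius has not been determined.

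In this paper we determine that order. Put

$$\nu:=\frac{\alpha(1-\sigma^2)}4=\min_{\mu\le\lambda\le M}\frac{\alpha^2\lambda}{(\alpha+\lambda)^2},\qquad\text{so that}\qquad \frac14\min\Big\{\mu,\frac{\alpha^2}M\Big\}\le\nu\le\min\Big\{\mu,\frac{\alpha^2}M\Big\}. \tag{1.4}$$

Suppose that (1.2) holds on the ball of radius $\sqrt{\mu\nu}/(25L)$ about $x_\star$. We prove that the method converges, for all $l_k\ge1$, whenever $\|x^{(0)}-x_\star\|<\varrho/30$, where

$$\varrho=\frac{\sqrt{\mu\nu}}{L\sqrt{1+(L_s/L)\sqrt{\mu/\nu}}}.$$

Conversely, for all $\alpha,\mu,M,L,L_s$ there is a real system with these data for which the method with $l_k\equiv1$ fails from a point within distance $C\varrho$ of $x_\star$, where $C$ is an absolute constant. The radius $\varrho/30$ is at least $\gamma(\alpha+\beta)(\mu/\nu)^{1/4}r_o/85$. Both results are proved more generally for Hölder conditions.

## 2. The Newton-HSS Methods

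We recall the method of [3].

**The Newton-HSS Method.** Choose $x^{(0)}$, a shift $\alpha>0$ and positive integers $l_k$. For $k=0,1,2,\ldots$:

(a) Put $s^{(k,0)}=0$.

(b) For $j=0,\ldots,l_k-1$, solve

$$\begin{cases}(\alpha I+H(x^{(k)}))s^{(k,j+\frac12)}=(\alpha I-S(x^{(k)}))s^{(k,j)}-F(x^{(k)}),\\ (\alpha I+S(x^{(k)}))s^{(k,j+1)}=(\alpha I-H(x^{(k)}))s^{(k,j+\frac12)}-F(x^{(k)}).\end{cases}$$

(c) Put $x^{(k+1)}=x^{(k)}+s^{(k,l_k)}$.

We write $|\cdot|$ for the Euclidean vector norm and the spectral matrix norm. As in [3], we use

$$\|x\|=|(\alpha I+S_\star)x|,\qquad \|X\|=|(\alpha I+S_\star)X(\alpha I+S_\star)^{-1}|,$$

and $\mathbb N(x_\star,r)$ is the open ball for $\|\cdot\|$. If $X$ is Hermitian or skew-Hermitian, then $|X|=\rho(X)\le\|X\|$. Differentiability is meant in the Gateaux sense.

Replacing $F$ by $F/\alpha$ and the shift by $1$ leaves the iterates unchanged. It divides $\mu$, $M$, $\nu$, the Jacobian matrix and the vector norm $\|\cdot\|$ by $\alpha$. All our theorems are invariant under this scaling, so **we take $\alpha=1$ in all lemmas and proofs.**

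Fix an iterate $x=x^{(k)}$ at which $H=H(x)$ is positive definite, and put $S=S(x)$ and $A=H+S$. Define

$$e=x-x_\star,\qquad d=F(x)-Ae,\qquad \mathcal C=(I-H)(I+H)^{-1},\qquad U=(I-S)(I+S)^{-1}.$$

The matrix $U$ is unitary. The inner iteration is described by

$$y_j=e+s^{(k,j)},\qquad u_j=e+s^{(k,j+\frac12)},\qquad z_j=(I+S)y_j,\qquad w_j=(I+H)^{-1}(Ay_j+d).$$

Thus $y_0$ and $y_{l_k}$ are consecutive outer errors, and $w_0=(I+H)^{-1}F(x)$.

**Lemma 2.1.** *It holds that*

$$u_j=(I+H)^{-1}(Uz_j-d),\qquad z_{j+1}=\mathcal CUz_j-2(I+H)^{-1}d, \tag{2.1}$$

$$y_j=u_j+w_j,\qquad y_{j+1}=u_j-Uw_j,\qquad z_{j+1}-z_j=-2w_j,\qquad w_{j+1}=\mathcal CUw_j. \tag{2.2}$$

*If $|S-S_\star|\le\delta$, then for every vector $y$,*

$$|y|\le|(I+S)y|\le(1+\delta)\|y\|,\qquad |y|\le\|y\|\le(1+\delta)|(I+S)y|. \tag{2.3}$$

*Proof.* Step (b) reads

$$(I+H)u_j=(I-S)y_j-d,\qquad (I+S)y_{j+1}=(I-H)u_j-d.$$

This gives (2.1) and $y_j-u_j=w_j$. Adding the two equations gives $z_{j+1}=2u_j-(I-S)y_j$, that is, $z_{j+1}-z_j=-2w_j$. Hence $y_{j+1}=y_j-2(I+S)^{-1}w_j=u_j-Uw_j$, and

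$$(I+H)w_{j+1}=\big[(I+H)(I+S)-2A\big](I+S)^{-1}w_j=(I-H)Uw_j.$$

Finally, (2.3) follows from $|(I+S)y|^2=|y|^2+|Sy|^2$, the same identity for $S_\star$, and the triangle inequality. □

## 3. The Local Convergence Theory

Let $0<p\le1$, $L>0$ and $0\le L_s\le L$. We use the following hypothesis on a ball about $x_\star$.

**(A)** (THE CENTERED HÖLDER CONDITION) $F$ is defined and differentiable on the ball, and there

$$|H(x)-H_\star|+\|S(x)-S_\star\|\le L\|x-x_\star\|^p,\qquad \|S(x)-S_\star\|\le L_s\|x-x_\star\|^p.$$

For $p=1$ this is implied by (1.2) with $L=L_h+L_s$. No bounds on $S_\star$ or $F'(x_\star)^{-1}$ are assumed.

We begin with an elementary result, which already removes the condition number and the restriction on $l_k$ from (1.3).

**Theorem 3.1.** *Let (A) hold with $p=1$ on $\mathbb N(x_\star,r)$, where $r\le\alpha(1-\sigma)/(5L)$. For every $x^{(0)}\in\mathbb N(x_\star,r)$ and all $l_k\ge1$, the Newton-HSS iterates are well defined and converge to $x_\star$, with*

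$$\|x^{(k+1)}-x_\star\|\le\Big(\sigma+\frac{5L}\alpha\|x^{(k)}-x_\star\|\Big)\|x^{(k)}-x_\star\|.$$

*Proof.* Let $x=x^{(k)}$ lie in the ball, and put $\varepsilon=L\|e\|$, $\delta=\|S-S_\star\|$ and $q=\sigma+5\varepsilon<1$. Since $1-\sigma\le2\mu$, the matrix $H$ is positive definite. The function $|1-\lambda|/(1+\lambda)$ is $2$-Lipschitz for $\lambda\ge0$, so Weyl's inequality gives $|\mathcal C|\le\sigma+2(\varepsilon-\delta)$.

From $d=\int_0^1(F'(x_\star+te)-F'(x))e\,dt$ we obtain $|d|\le\frac32\varepsilon|e|\le\frac32\varepsilon|z_0|$. By (2.1),

$$|z_{j+1}|\le(\sigma+2\varepsilon-2\delta)|z_j|+3\varepsilon|z_0|.$$

By induction, $|z_j|\le(q-2\delta)|z_0|$ for all $j\ge1$. Now (2.3) yields

$$\|y_{l_k}\|\le(1+\delta)^2(q-2\delta)\|e\|\le q\|e\|,$$

where the last inequality holds because $q\le1$. Induction on $k$ completes the proof. □

For small shifts this radius is not of optimal order. To go further we need the dissipation in a half step. The identity used in the next lemma is the usual energy identity for Peaceman–Rachford splitting; cf. [10].

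**Lemma 3.1.** *Let $H$ be Hermitian, and suppose that each of its eigenvalues satisfies $\lambda\ge\tilde\mu>0$ and $\lambda/(1+\lambda)^2\ge\tilde\nu>0$. For vectors $z,d$, put $u=(I+H)^{-1}(z-d)$ and $z'=\mathcal Cz-2(I+H)^{-1}d$. Then*

$$|z'|^2\le(1-\tilde\nu)|z|^2-\tilde\mu|u|^2+\frac6{\tilde\mu}|d|^2,\qquad \tilde\mu|u|^2\le\frac14|z-d|^2,\qquad |\mathcal C|\le1-\tilde\nu.$$

*Proof.* Since $z=u+(Hu+d)$ and $z'=u-(Hu+d)$, we have

$$|z'|^2=|z|^2-4\langle Hu,u\rangle-4\operatorname{Re}\langle d,u\rangle.$$

The hypotheses give $\langle Hu,u\rangle\ge\tilde\mu|u|^2$ and

$$\tfrac14|z-d|^2\ge\langle Hu,u\rangle\ge\tilde\nu|z-d|^2\ge\tfrac12\tilde\nu|z|^2-\tilde\nu|d|^2.$$

This proves the second inequality. For the first, apply each of the two lower bounds to half of $4\langle Hu,u\rangle$, and use $4|d||u|\le\tilde\mu|u|^2+4|d|^2/\tilde\mu$ and $\tilde\mu\tilde\nu\le1$. Taking $d=0$ gives $|\mathcal C|^2\le1-4\tilde\nu\le(1-\tilde\nu)^2$. □

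The next theorem involves only the oscillation of the Jacobian matrix. Its proof couples the error with the weighted residual $(I+H(x))^{-1}F(x)$. For linear systems this residual norm was used by Yang [14].

**Theorem 3.2.** *Let $0<R\le\infty$, and let $F$ be differentiable on $\mathbb N(x_\star,R)$. Suppose that on this ball*

$$|H(x)-H_\star|+\|S(x)-S_\star\|\le\varepsilon,\qquad \|S(x)-S_\star\|\le\varepsilon_s,\qquad\text{where}\quad \varepsilon_s\le\varepsilon\le\frac{\sqrt{\mu\nu}}{25}.$$

*Put $\Gamma=(1+33\varepsilon_s/\nu)^{1/2}$. If $\|x^{(0)}-x_\star\|<R/\Gamma$, then for all $l_k\ge1$ the Newton-HSS iterates are well defined, remain in $\mathbb N(x_\star,R)$, and satisfy*

$$\|x^{(k)}-x_\star\|\le\Gamma\,\|x^{(0)}-x_\star\|\prod_{i=0}^{k-1}\left(\frac{1+\big(1-0.24(1-\sigma^2)\big)^{l_i}}2\right)^{1/2}. \tag{3.1}$$

*In particular, they converge to $x_\star$.*

*Proof.* Put $\tilde\mu=0.96\mu$ and $\tilde\nu=0.96\nu=0.24(1-\sigma^2)$. Since $\nu\le\mu$ and $\mu\nu\le1$, we have

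$$\varepsilon\le0.04,\qquad \varepsilon\le\tilde\mu/24,\qquad \varepsilon^2\le\tilde\mu\tilde\nu/576. \tag{3.2}$$

On the ball, every eigenvalue of $H(x)$ has the form $t\lambda$ with $\lambda\in[\mu,M]$ and $t\in[0.96,1.04]$. As $(1+\lambda)^2/\lambda=\lambda+2+1/\lambda$, Lemma 3.1 applies to $H(x)$ with the constants $\tilde\mu,\tilde\nu$.

Consider one outer step, from a point $x$ of the ball to $x_+$, with $l$ inner steps. Put

$$V=\|x-x_\star\|,\qquad W=|(I+H(x))^{-1}F(x)|,\qquad P=\max\{|u_0|,|u_{l-1}|\},\qquad \tau=1-(1-\tilde\nu)^l.$$

Then $\tilde\nu\le\tau<1$. Let $V_+$ and $W_+$ be the corresponding quantities at $x_+$. By (2.2) and Lemma 3.1, $|w_j|\le(1-\tilde\nu)^jW$, and therefore

$$|y_0|\le P+W,\qquad |y_l|\le P+W,\qquad |z_l-z_0|\le2\tau W/\tilde\nu. \tag{3.3}$$

*Step 1: the inner iteration.* The mean-value inequality gives $|d|\le2\varepsilon|e|\le2\varepsilon|z_0|$. Applying Lemma 3.1 repeatedly to (2.1), we obtain

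$$|z_l|^2\le(1-\tau)|z_0|^2+\frac{6\tau}{\tilde\mu\tilde\nu}|d|^2-\tilde\mu\sum_{j=0}^{l-1}(1-\tilde\nu)^{l-1-j}|u_j|^2.$$

The sum is at least $\max\{(1-\tau)|u_0|^2,|u_{l-1}|^2\}\ge P^2-\tau|u_0|^2$. Moreover, $\tilde\mu|u_0|^2\le\frac14(1+2\varepsilon)^2|z_0|^2$. Using (3.2) and $|z_0|\ge V/1.04$, we find

$$|z_l|^2\le|z_0|^2-\tau\Big(1-\frac{1.08^2}4-\frac1{24}\Big)|z_0|^2-\tilde\mu P^2\le|z_0|^2-0.6\,\tau V^2-\tilde\mu P^2. \tag{3.4}$$

The same argument gives $|z_j|\le|z_0|$ for every $j\ge1$. Hence

$$|z_l-z_0|\le2.08V,\qquad W=\tfrac12|z_1-z_0|\le1.04V. \tag{3.5}$$

*Step 2: return to the fixed norm.* The matrix $Q=S_\star^2-S^2$ is Hermitian, and $|(I+S)y|^2-\|y\|^2=\langle Qy,y\rangle$. With $E=S-S_\star$ we have $Q=-(S_\star E+ES)$. Thus, by (2.3),

$$|Qy|\le\|Ey\|+|E||Sy|\le2.04\,\varepsilon_s|(I+S)y|.$$

It follows from (3.3) and (3.5) that

$$\begin{aligned}(V_+^2-V^2)-(|z_l|^2-|z_0|^2)&=\operatorname{Re}\langle Q(y_0-y_l),y_0+y_l\rangle\\ &\le4.08\,\varepsilon_s|z_l-z_0|(W+P)\\ &\le9\frac{\varepsilon_s}\nu\tau W^2+9\varepsilon VP.\end{aligned}$$

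By (3.2),

$$9\varepsilon VP\le\frac{\tilde\mu}2P^2+\frac{81\varepsilon^2}{2\tilde\mu}V^2\le\frac{\tilde\mu}2P^2+0.1\,\tau V^2.$$

Put $K=30\varepsilon_s/\nu$. Combining these bounds with (3.4) gives

$$V_+^2\le\Big(1-\frac\tau2\Big)V^2+0.3\,K\tau W^2-\frac{\tilde\mu}2P^2. \tag{3.6}$$

*Step 3: the residual.* Assume that $x_+$ lies in the ball, and let $w_+=(I+H(x_+))^{-1}F(x_+)$. Since $(I+H)w_l=F(x)+A(x_+-x)$, we have

$$w_+=\mathcal CUw_{l-1}+(I+H)^{-1}f,$$

where

$$f=F(x_+)-F(x)-A(x_+-x)-(H(x_+)-H)w_+.$$

By the mean-value inequality and (3.3), $|f|\le2\varepsilon(2P+2W+W_+)$. Hence $|f|^2\le36\varepsilon^2(P^2+W^2+W_+^2)$. Lemma 3.1, with $z=Uw_{l-1}$ and $d=-f/2$, now gives

$$W_+^2\le(1-\tau)W^2+\frac{3|f|^2}{2\tilde\mu}\le(1-\tau)W^2+\frac{\tilde\nu}{10}(P^2+W^2+W_+^2).$$

Because $\tilde\nu\le\tau<1$ and $(1-0.8\tau)(1-0.1\tau)\ge1-0.9\tau$, it follows that

$$W_+^2\le(1-0.8\tau)W^2+\frac{\tilde\nu}9P^2. \tag{3.7}$$

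*Step 4: a Lyapunov function.* Put $\Phi=V^2+KW^2$ and suppose that $\Phi<R^2$. By (3.6), $V_+^2\le\Phi<R^2$, so (3.7) applies. Since $K\tilde\nu/9=3.2\,\varepsilon_s\le\tilde\mu/2$, adding $K$ times (3.7) to (3.6) yields

$$\Phi_+\le(1-\tau/2)\,\Phi.$$

At $x^{(0)}$, (3.5) gives $\Phi\le(1+1.04^2K)V^2\le\Gamma^2V^2<R^2$. Induction on $k$ proves (3.1). □

We can now state the main convergence theorem. Define

$$R_\star=\Big(\frac{\sqrt{\mu\nu}}{25L}\Big)^{1/p},\qquad \varrho=\Big(\frac{\sqrt{\mu\nu}}L\Big)^{1/p}\Big(1+\frac{L_s}L\sqrt{\frac\mu\nu}\,\Big)^{-1/2}. \tag{3.8}$$

**Theorem 3.3.** *Let (A) hold on $\mathbb N(x_\star,R_\star)$. If*

$$\|x^{(0)}-x_\star\|<30^{-1/p}\varrho,$$

*then for all $l_k\ge1$ the Newton-HSS iterates are well defined, remain in $\mathbb N(x_\star,R_\star)$ and converge to $x_\star$. They satisfy (3.1) with $\Gamma^2=1+1.32(L_s/L)\sqrt{\mu/\nu}$.*

*Proof.* Apply Theorem 3.2 with $R=R_\star$, $\varepsilon=LR_\star^p$ and $\varepsilon_s=L_sR_\star^p$. Then $\Gamma$ has the stated value, and

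$$R_\star/\Gamma\ge25^{-1/p}\varrho/\sqrt{1.32}\ge30^{-1/p}\varrho.$$ □

The asymptotic rate of [3] is retained. Indeed, $F'$ is continuous at $x_\star$ under (A), so [3, Theorem 3.1] applies to a tail of the sequence. It gives $\limsup_k\|x^{(k)}-x_\star\|^{1/k}\le\sigma^{l_o}$, where $l_o=\liminf_k l_k$.

## 4. Sharpness of the Radius

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\alpha>0$, $0<\mu\le M$, $L>0$, $0\le L_s\le L$ and $0<p\le1$. Then there exist $n$, a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$ with a zero $x_\star$, and a point $x^{(0)}$ such that:*

(i) *$H_\star$ has extreme eigenvalues $\mu$ and $M$;*

(ii) *$\|H(x)-H_\star\|\le\frac L2\|x-x_\star\|^p$ and $\|S(x)-S_\star\|\le\frac{L_s}2\|x-x_\star\|^p$ for all $x$, so that (A) holds everywhere;*

(iii) *$\|x^{(0)}-x_\star\|\le C^{1/p}\varrho$, and the Newton-HSS method with $l_k\equiv1$ is undefined or does not converge to $x_\star$.*

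*If $\mu M/\alpha^2$ exceeds a suitable absolute constant, one can also arrange that $F$ is smooth, that $F'(x)$ is positive definite for every $x$, and that the iterates are well defined and tend to infinity.*

We take $x_\star=0$. In this section $H$ and $S$ stand for $H_\star$ and $S_\star$, and

$$A=H+S,\qquad T=I-2(I+S)^{-1}(I+H)^{-1}A.$$

For a symmetric matrix $D$ and a skew-symmetric matrix $E$, we say that *$(D,E)$ takes $y$ to $y'$* if

$$y'=y-2(I+S+E)^{-1}(I+H+D)^{-1}Ay. \tag{4.1}$$

This is the one-step Newton-HSS update at a point where $F(y)=Ay$ and $F'(y)=A+D+E$.

**Lemma 4.1.** *Let $(D_k,E_k)$ take $y_k$ to $y_{k+1}$ for $k\ge0$, where $y_k\ne0$ and $|y_k|\to\infty$. Suppose that*

$$\|D_k\|\le\tfrac L4\|y_k\|^p,\qquad \|E_k\|\le\tfrac{L_s}4\|y_k\|^p,\qquad |D_k|,\,|E_k|\le\mu/4.$$

*Then there is a smooth map $F$ with $F(0)=0$ and $F'(0)=A$ that satisfies (ii), has a positive definite Jacobian matrix everywhere, and whose one-step Newton-HSS iterates from $y_0$ tend to infinity.*

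*Proof.* Each point occurs only finitely often in the sequence. Erasing loops, we may assume that the $y_k$ are distinct. Choose pairwise disjoint Euclidean balls $|x-y_k|\le r_k\le1$ on which $\|x\|\ge\frac34\|y_k\|$.

We use a standard logarithmic cutoff. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\chi_k(\xi)=\chi(N^{-1}\ln(|\xi|/r_k))$ and $\chi_k(0)=1$. Then

$$|\xi||\nabla\chi_k|+|\xi|^2|\nabla^2\chi_k|=O(1/N).$$

With $\xi_k=x-y_k$, define

$$F(x)=Ax+\sum_k\Big[\nabla_x\Big(\tfrac12\chi_k(\xi_k)\langle D_k\xi_k,\xi_k\rangle\Big)+\chi_k(\xi_k)E_k\xi_k\Big].$$

The sum is locally finite, $F(y_k)=Ay_k$ and $F'(y_k)=A+D_k+E_k$. The gradient term has a symmetric Jacobian matrix. So, on the $k$-th ball,

$$H(x)-H=\chi_kD_k+O\big((|D_k|+|E_k|)/N\big),\qquad S(x)-S=\chi_kE_k+O(|E_k|/N),$$

in either matrix norm, with constants independent of $k$. Outside the balls, $F'(x)=A$. All assertions follow for large $N$. □

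We now construct such a sequence when $\mu M\ge C_0$, with $C_0$ a large absolute constant. Then $M\ge\sqrt{C_0}$ is large as well. Below, $c$ and $C$ denote positive absolute constants that may change from line to line and do not depend on $C_0$ once it is large. The same holds for the constants in $O(\cdot)$. Put

$$\theta=\sqrt{\mu/M},\qquad s=\Big(\frac{L_s}L\sqrt{\mu M}\Big)^{1/2}\le\sqrt M,\qquad \bar s=\max\{1,s\},\qquad J=\lfloor\log_2\bar s\rfloor.$$

Let $b=1/\sqrt{\mu M}$ if $\theta\le\frac14$, and $b=0$ otherwise. The matrices $H$ and $S$ are block diagonal, with $2\times2$ blocks numbered $0,\ldots,J$:

$$H_0=\begin{pmatrix}M&0\\0&\mu\end{pmatrix},\quad S_0=\begin{pmatrix}0&b\\-b&0\end{pmatrix};\qquad H_j=MI,\quad S_j=\begin{pmatrix}0&2^j\\-2^j&0\end{pmatrix}\quad(1\le j\le J).$$

If $D$ and $E$ are supported on some of the blocks, then (4.1) multiplies the components in the other blocks by $T$.

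The construction has two parts. In block $0$, symmetric perturbations of size $C\theta$ amplify the error. Much smaller skew-symmetric perturbations move part of the error into block $J$. There its weighted norm is larger by a factor of order $\bar s$, which makes the symmetric perturbations admissible under (ii).

**Lemma 4.2.** *Block $0$ contains a unit vector $\varphi$ with $T\varphi=-\lambda\varphi$ and $\lambda=1+O(1/M)$, having the following property. For each integer $N\ge1$, at most $N+2\lceil M\rceil$ steps (4.1) take $\varphi$ to a multiple of $\varphi$ of length at least $c(1+1/M)^N$. In these steps $E=0$, the matrix $D$ is supported on block $0$ with $\|D\|\le C\theta$, and all vectors have length at least $c$.*

*Proof.* On block $0$ the matrix $I+S$ is a multiple of an orthogonal matrix, so $\|D\|=|D|$.

If $\theta>\frac14$, take $\varphi=(1,0)^T$ and $D=-2\varphi\varphi^T$. Then $\lambda=(M-1)/(M+1)$ and $|D|\le8\theta$, and (4.1) multiplies $\varphi$ by $-(M+1)/(M-1)$.

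Now let $\theta\le\frac14$. For $t,t'\in[-2,2]$ with $|t'-t|\le4/M$, consider

$$y=\xi\begin{pmatrix}1\\-\theta t\end{pmatrix},\qquad y'=-\xi'\begin{pmatrix}1\\-\theta t'\end{pmatrix},\qquad \frac{\xi'}\xi=\frac{(M-1)(M+t)}{(M+1)(M-t')}=1+O(1/M).$$

The pair $(D,0)$ takes $y$ to $y'$ if $Dw=g$, where $w=\frac12(I+S)(y-y')$ and

$$2g=2Ay-2(I+H)w=(I+H)(I+S)y'-(I-H)(I-S)y.$$

Using $b\theta=1/M$ and $\mu b=\theta$, we find that $g_1=0$ and

$$2g_2=\theta\Big[(\xi't'+\xi t)+(\xi'+\xi)+\mu(\xi't'-\xi t)+\mu^{-1}(\xi'-\xi)\Big]. \tag{4.2}$$

Since $1/M\le\mu\le M$, we have $|g|\le C\theta|\xi|$, while $|w|\ge|\xi|/2$. A multiple of a Householder reflection gives a symmetric $D$ with $Dw=g$ and $|D|=|g|/|w|\le C\theta$.

For $t'=t$, (4.2) becomes $2g_2=\theta(\xi+\xi')h(t)$, with

$$h(t)=t+1+\Big(\mu t+\frac1\mu\Big)\frac{M(t-1)}{M^2-t}.$$

Here $h(0)=1-1/(\mu M)>0$ and $h(-2)\le-1+6\theta^2<0$. Let $t_0\in(-2,0)$ be a zero of $h$. For $t=t'=t_0$ we have $g=0$, so the normalized vector $(1,-\theta t_0)^T$ is the required eigenvector $\varphi$.

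For $t=t'=2$ we have $\xi'/\xi=1+2M/(M^2-M-2)\ge1+1/M$. Move $t$ from $t_0$ to $2$ in $\lceil M\rceil$ equal increments, keep it at $2$ for $N$ steps, and return to $t_0$ in $\lceil M\rceil$ equal increments. The steps that change $t$ reduce $|\xi|$ by at most an absolute factor in total. □

Let $X_0=\operatorname{span}\{\varphi\}$, and let $X_j$ be the plane of block $j$ for $j\ge1$. These spaces are mutually orthogonal and invariant under $T$. On each of them, $T$ multiplies lengths by $1+O(1/M)$.

**Lemma 4.3.** *Let $1\le j\le J$, $a=2^j$ and $Y_j=X_{j-1}\oplus X_j$. Any nonzero vector of $Y_j$ can be taken to any prescribed direction of $Y_j$ in $N_j=\lceil aM/s\rceil$ steps (4.1), without leaving $Y_j$. Each step multiplies the length by $1+O(1/M)$, has $D=0$, and has $E$ supported on blocks $j-1$ and $j$ with $\|E\|\le Cas/M$.*

*Proof.* Define an orthogonal map $G$ of $Y_j$ by $G=-I$ on $X_0$ and $G=-(I+S_i)^{-1}(I-S_i)$ on $X_i$ for $i\ge1$. Then $I-G$ equals $2I$ on $X_0$ and $2(I+S_i)^{-1}$ on $X_i$. Hence, for unit vectors $y\in Y_j$,

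$$|Ty-Gy|\le C/M,\qquad 1/a\le|y-Gy|\le4/a. \tag{4.3}$$

Put $\delta=\pi s/(aM)$. Since $a\le s\le\sqrt M$, we have $1/M\le\delta\le\pi/(a\sqrt M)$. We first show that if $y,q\in Y_j$ are unit vectors with $|q-Gy|\le\delta$, then one step of the stated kind takes $y$ to $y'=tq$, for some $t=1+O(1/M)$.

Put

$$w=(I+H)^{-1}Ay,\qquad u=y-w=(I+H)^{-1}(I-S)y,\qquad z=\tfrac12(y-y').$$

The pair $(0,E)$ takes $y$ to $y'$ exactly when $Ez=f$, where

$$f=w-(I+S)z=\tfrac12(I+S)(y'-Ty).$$

Since $\langle Sz,z\rangle=0$,

$$4\langle f,z\rangle=|y|^2-|y'|^2-2\langle u,y-y'\rangle. \tag{4.4}$$

Applying this identity to the vectors $\varphi$ and $T\varphi$, for which $f=0$, gives

$$\langle(I+H)^{-1}(I-S)\varphi,\varphi\rangle=(1-\lambda)/2=O(1/M).$$

On $X_i$ with $i\ge1$, the matrix $(I+H)^{-1}(I-S)$ equals $(I-S_i)/(1+M)$. Therefore $\langle u,y\rangle=O(1/M)$, and the orthogonal projection of $u$ onto $Y_j$ has length at most $Ca/M$. As $|q-y|\le5/a$, we also have $\langle u,q\rangle=O(1/M)$.

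By (4.4), the condition $\langle f,z\rangle=0$ reads

$$t^2-2t\langle u,q\rangle=1-2\langle u,y\rangle,$$

and this equation has a root $t=1+O(1/M)$. For this root, (4.3) gives $|y'-Ty|\le C\delta$. Thus $|f|\le Cs/M$ and, since $M$ is large, $|z|\ge1/(4a)$. The skew-symmetric matrix

$$E=(fz^T-zf^T)/|z|^2$$

satisfies $Ez=f$ and $|E|=|f|/|z|\le Cas/M$. It is supported on blocks $j-1$ and $j$. On these blocks $I+S$ has condition number at most $3$, so $\|E\|\le3|E|$. This proves the one-step assertion.

Finally, let $q_0$ be the initial direction and $q_\star$ the prescribed one. Join $v_0=q_0$ to $v_{N_j}=G^{-N_j}q_\star$ by equally spaced unit vectors $v_i$ on a shortest great-circle arc. The directions $q_i=G^iv_i$ end at $q_\star$ and satisfy $|q_{i+1}-Gq_i|\le\pi/N_j\le\delta$. Apply the one-step assertion $N_j$ times. □

*Proof of Theorem 4.1.* Suppose first that $\mu M\le C_0$. Then $\nu\ge\mu/(4C_0)$ by (1.4), so $\varrho\ge(c_0\mu/L)^{1/p}$, with $c_0$ depending only on $C_0$. The map

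$$F(x_1,x_2)=\Big(\mu x_1-\frac{L|x_1|^{1+p}}{2+2p},\;Mx_2\Big)$$

satisfies (i) and (ii). It has a second zero at distance at most $(4\mu/L)^{1/p}$ from the origin. Started there, the method is stationary or undefined.

Now let $\mu M>C_0$, and use the matrices constructed above. Start from $y_0=\varphi$. We repeat a cycle that begins with a vector in $X_0\oplus\cdots\oplus X_J$ whose $X_0$-component has length $\kappa\ge1$.

*Transfer.* This part is omitted if $J=0$. Apply Lemma 4.3 for $j=1,\ldots,J$ in turn. For $j=1$, choose a direction whose components in $X_0$ and $X_1$ have equal length. For $j\ge2$, choose a direction in $X_j$.

The total number of steps is at most $J+2^{J+1}M/s\le3M$. In each step, the active component and each idle component change in length by a factor $1+O(1/M)$. Consequently, the $Y_j$-component has length at least $c\kappa$ throughout stage $j$. At the end, the components in $X_0$ and $X_J$ both have length at least $c\kappa$. During stage $j$ we thus have

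$$\|y\|\ge c\,2^j,\qquad \|E\|\le C\,\frac{2^js}M=C\,\frac{L_s}L\,\theta\,\frac{2^j}{s}.$$

*Amplification.* Apply Lemma 4.2 to the $X_0$-component with $N=\lceil C_1M\rceil$. Here $C_1$ is an absolute constant, chosen so that this component ends with length at least $2\kappa$. These steps number $O(M)$, so the component in block $J$ keeps a length of at least $c\kappa$. Hence $\|y\|\ge c\bar s$ throughout this part, while $\|D\|\le C\theta$.

Every vector in the cycle has length at least $c\kappa$, and $\kappa$ at least doubles from one cycle to the next. So $y_k\ne0$ and $|y_k|\to\infty$. The bounds above also give

$$\|D_k\|\le C\theta\min\Big\{1,\frac{\|y_k\|}{\bar s}\Big\},\qquad \|E_k\|\le C\frac{L_s}L\theta\min\Big\{1,\frac{\|y_k\|}{\bar s}\Big\}. \tag{4.5}$$

Since $\theta=\mu/\sqrt{\mu M}$, all these matrices have norm at most $\mu/4$ when $C_0$ is large. In particular, all the inverses in (4.1) exist.

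Relation (4.1) is homogeneous in $y$, and $\min\{1,t\}\le t^p$ for $t\ge0$. With $C$ as in (4.5), the sequence $\Lambda y_k$ therefore satisfies the hypotheses of Lemma 4.1 for

$$\Lambda=(4C\theta/L)^{1/p}/\bar s.$$

Its initial point has norm $\Lambda\|\varphi\|\le\sqrt2\,\Lambda$. On the other hand, $\nu\ge1/(4M)$ by (1.4), so

$$\varrho\ge\Big(\frac\theta{2L}\Big)^{1/p}(1+2s^2)^{-1/2}\ge\Big(\frac\theta{2L}\Big)^{1/p}\frac1{\sqrt3\,\bar s}.$$

The initial point thus has norm at most $\sqrt6\,(8C)^{1/p}\varrho$. Lemma 4.1 completes the proof. □

## 5. Remarks

### 5.1. Comparison with the Bai–Guo Radius

In [3, Theorem 3.2], $\sigma$ enters as the norm of the HSS iteration matrix at $x_\star$, which equals $|\mathcal CU|=\sigma$. The theorem involves a parameter $\tau$ with $0<\tau\sigma<1-\sigma$, and its radius satisfies

$$r_o\le\frac{\alpha+\beta}L\left(\sqrt{1+\frac{2\tau\alpha\sigma}{\gamma(2+\tau\sigma)(\alpha+\beta)^2}}-1\right).$$

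The inequality $\sqrt{1+t}-1\le t/2$ gives the first part of (1.3). The second part follows from condition (3.1) of [3].

The radius in Theorem 3.1 is therefore at least $\frac25\gamma(\alpha+\beta)\,r_o$. For $p=1$, the radius in Theorem 3.3 satisfies

$$\frac\varrho{30}\ge\frac{\gamma(\alpha+\beta)}{85}\Big(\frac\mu\nu\Big)^{1/4}r_o,$$

because $\alpha(1-\sigma)\le4\nu$ and $\varrho\ge\mu^{1/4}\nu^{3/4}/(\sqrt2L)$. The radius of [3] can exceed both of ours only if $\gamma(\alpha+\beta)<5/2$, which forces the condition number of $F'(x_\star)$ below $5$.

Theorem 3.1, like the theorem of [3], needs its hypothesis only on the ball of starting points. Theorem 3.3 needs it on the larger ball $\mathbb N(x_\star,R_\star)$, since the error may grow before it decays.

### 5.2. The Role of the Shift

For $p=1$, Theorems 3.3 and 4.1 give the following worst-case radii for real systems, up to absolute factors.

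| | $\alpha\ge\sqrt{\mu M}$ | $\alpha\le\sqrt{\mu M}$ |
|---|---|---|
| $L_s=0$ | $\mu/L$ | $\alpha\mu^{1/2}M^{-1/2}/L$ |
| $L_s=L$ | $\mu/L$ | $\alpha^{3/2}\mu^{1/4}M^{-3/4}/L$ |

The classical shift $\sqrt{\mu M}$ of [2] is thus, in order of magnitude, the smallest one for which the radius has the full order $\mu/L$.

As an illustration, consider the discrete convection-diffusion problem of [3, Section 4], with mesh size $h$. Its skew-symmetric part is constant, and $H(x)$ is the five-point Laplacian matrix plus $h^2\operatorname{diag}(e^{x_i})$. Suppose that $x_\star\le0$, as is the case when the mesh Reynolds numbers are at most $1$. Then $\mu\ge8h^2$ and $M\le9$. For $h\le\alpha\le1$, (1.4) gives $\nu\ge h^2/36$.

On $\mathbb N(x_\star,\alpha/60)$ we have $|H(x)-H_\star|\le h^2(e^{1/60}-1)\le\sqrt{\mu\nu}/25$. Theorem 3.2, with $\varepsilon_s=0$, gives convergence for all $l_k\ge1$ whenever

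$$|(I+S_\star/\alpha)(x^{(0)}-x_\star)|<1/60.$$

The constant on the right does not depend on the mesh size.

### 5.3. The Scope of the Sharpness Theorem

Theorems 3.1–3.3 hold over both $\mathbb R$ and $\mathbb C$, while the examples in Theorem 4.1 are real. They use the freedom allowed by a condition centered at $x_\star$, and their dimension $2(J+1)$ may grow logarithmically with $\mu M/\alpha^2$. We do not claim that $\varrho$ is optimal for holomorphic maps, under a two-point Lipschitz condition, in a fixed dimension, or when $S_\star$ is prescribed. The numerical constants have not been optimized.

## 6. Conclusions

Under a centered Lipschitz or Hölder condition, the Newton-HSS method has an explicit convergence radius that is valid for every shift and every sequence of inner step numbers. The latter includes the sequences produced by any inner stopping rule that performs at least one step. For real systems, in the worst case over the dimension and the skew-symmetric part, the radius (3.8) is optimal up to a factor depending only on the Hölder exponent. It would be of interest to find its counterpart under a two-point Lipschitz condition and for the modified Newton-HSS methods. The question also arises for inner iterations with inexact half steps, in the spirit of the inexact methods treated in [7].
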